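\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[bf,small]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\trans}{^{\mathsf T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\begin{center}
{\Large\bf A lattice-based lower bound for the $k$ sample}\\
\bigskip
{\Large\bf Behrens-Fisher problem with many groups}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Cao, Park and He proposed a sum of squares test for the equality of $k$ mean vectors in dimension $p$ under unequal covariance matrices. We ask whether its power can be improved when some linear combination of the variables separates the groups well. For normal data of total size $n$ with $p=o(n)$, an exhaustive search has power tending to one against all such alternatives. Assuming subexponential hardness of the Learning with Errors problem, we prove that no polynomial time test improves on the asymptotic power of Cao, Park and He in the worst case over the same alternatives. This holds when the group sizes diverge but are at most $\exp\{(\log n)^\beta\}$ with $\beta<1$, $p$ is at least a power of $n$, and covariance eigenvalues may be as small as $n^{-1/2-\epsilon}$. It also holds for suitable $p=n^{o(1)}$, where the exponent $1/2$ is sharp. The gap disappears for equal covariance matrices, and for a fixed number of groups of comparable sizes. For larger group sizes $n_l$ with $\sum n_l^2=o(p^2)$, an example gives the same power bound, with no hardness assumption, for asymptotically normal polynomial statistics of bounded degree.
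\end{abstract}

\section{Introduction}

Many studies record a large number of variables in each of many groups, such as hospitals, cell lines or experimental batches. A single group usually has far fewer observations than variables, and there is seldom a reason to believe that the groups share a covariance matrix. Let $\bm X_{l1},\ldots,\bm X_{ln_l}$ be the $p$-variate sample from group $l$, with mean $\bm\mu_l$ and covariance matrix $\bm\Sigma_l$. The $k$ sample Behrens-Fisher (BF) problem is to test
\begin{equation}\label{H0}
H_0:\ \bm\mu_1=\cdots=\bm\mu_k
\end{equation}
when the $\bm\Sigma_l$ are unknown and may differ.

Sum of squares tests for high dimensional means were developed by \citet{BS} and \citet{CQ} for two samples, and by \citet{Schott} for multivariate analysis of variance (MANOVA). For the $k$ sample BF problem, see \citet{YH} and \citet{Hu}. \citet{CPH} weighted the groups by their sizes and showed that this often increases power in unbalanced designs. Their asymptotic power function is $\Phi(-\xi_\alpha+d)$, where $d$ is a Euclidean signal-to-noise ratio. Such a test can miss differences that are large relative to the noise but lie in a direction of small variance. For two samples, \citet{Li} and \citet{Wang} gain power by using the sample covariances. In MANOVA, the largest root test of \citet{Roy} searches all directions through one eigenvalue computation.

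Our aim is to determine how much can be gained over \citet{CPH} by looking for a separating direction when there are many normal groups with unequal covariances. There are three main results.
\begin{itemize}
\item If $p$ is small relative to the total sample size $n$, or the direction is sufficiently sparse, an exhaustive search has power tending to one (Theorem~\ref{th1}).
\item If the group sizes diverge slowly, the dimension is not too small, and eigenvalues of order $n^{-1/2-\epsilon}$ are allowed, then $\Phi(-\xi_\alpha+d)$ is exactly the best limiting worst-case power of a polynomial time test (Theorem~\ref{th2} and Corollary~\ref{cor1}). This assumes subexponential hardness of Learning with Errors (LWE), a standard assumption in lattice cryptography.
\item If $p=o(n)$ and the group sizes diverge with $\sum n_l^2=o(p^2)$, the same bound holds unconditionally, on a simple example, for asymptotically normal polynomial statistics of bounded degree (Theorem~\ref{th3}).
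\end{itemize}
Both lower bounds require $k\to\infty$, whereas \citet{CPH} keep $k$ fixed. We extend their power formula to growing $k$ for normal data. We also show that, when $p=o(n)$, the barrier is absent in their fixed $k$ setting and in MANOVA.

Computational barriers are known for sparse principal components \citep{BR}, robust subspace recovery \citep{HM} and unlabelled normal mixtures \citep{BRST}. \citet{CS} study computational thresholds for regression with unequal variances. \citet{MoW} obtain an exact computational power curve for the spiked Wigner model under a low-degree conjecture. In our problem every population is normal, every group label is observed, and no observation is corrupted. We know of no earlier computational lower bound for the $k$ sample BF problem.

The closest work in technique is that of \citet{Daniely}, \citet{DKMR} and \citet{Tiegel} on learning halfspaces. From them we take the idea of lifting a hard problem to polynomial features, on which a linear function is right with high probability. The interpolation in Lemma~\ref{decrypt} follows the probabilistic rank argument of \citet{AW}, and the encryption scheme is that of \citet{Regev}. The new step is to encrypt the factor loadings of a normal population and to store the result in its own covariance matrix.

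Section~\ref{sec2} sets out the model and assumptions. Section~\ref{sec3} states the main results, Section~\ref{sec4} compares them with the classical settings, and Section~\ref{sec5} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec2}

\subsection{Notations}

Put $n=\sum_l n_l$, $\lambda_l=n_l/n$, $\widetilde{\bm\mu}=\sum_l\lambda_l\bm\mu_l$ and $L=\log n$. Limits are taken as $n\to\infty$, and $k$, $p$ and the $n_l$ may depend on $n$. Group $l$ has sample mean $\overline{\bm X}_l$ and sample covariance matrix $\bm S_l$, and $\overline{\bm X}$ is the overall mean. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The standard normal distribution function is $\Phi$. The level $\alpha\in(0,1)$ is fixed, and $\xi_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Model}

The observations are independent, with $\bm X_{li}\sim N_p(\bm\mu_l,\bm\Sigma_l)$ and $\bm\Sigma_l$ positive definite. Their joint law is denoted by $P$. We measure the departure from \eqref{H0} in two ways. The first is the signal-to-noise ratio of \citet{CPH},
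\[
d(P)=\frac{1}{\sigma_T}\sum_{l=1}^k n_l\|\bm\mu_l-\widetilde{\bm\mu}\|^2,
\]
where
\[
\sigma_T^2=2\sum_{l=1}^k\frac{n_l(1-\lambda_l)^2}{n_l-1}\tr(\bm\Sigma_l^2)+2\sum_{l\ne j}\lambda_l\lambda_j\tr(\bm\Sigma_l\bm\Sigma_j).
\]
The second is the separation along the best direction,
\begin{equation}\label{Delta}
\Delta(P)=\sup_{\bm v}\ \inf_{t\in\R}\ \sum_{l=1}^k\lambda_l\min\left\{1,\frac{(\bm v\trans\bm\mu_l-t)^2}{\bm v\trans\bm\Sigma_l\bm v}\right\}.
\end{equation}
Here $\bm v$ ranges over nonzero vectors with at most $p_*$ nonzero entries. The main case is $p_*=p$, in which $\bm v$ is unrestricted and $\Delta$ is affine invariant. Smaller values of $p_*$ allow $p$ to exceed $n$.

Without the truncation at one, $n$ times the infimum in \eqref{Delta} is the noncentrality of the statistic of \citet{Welch} for the projected data. We have $0\le\Delta\le1$. A value near one means that, along some direction, every candidate common mean is about one standard deviation or more away from almost all of the groups.

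For $\kappa\ge1$, which may depend on $n$, let $\cM(\kappa)$ consist of the laws with
\[
\kappa^{-1}\bm I\preceq\bm\Sigma_l\preceq2\bm I,\qquad \tr(\bm\Sigma_l^2)\ge p/2,\qquad \|\bm\mu_l\|\le np\qquad(l=1,\ldots,k).
\]
The first two conditions imply the trace condition (A3) of \citet{CPH} as $p\to\infty$. The third only ensures that the data can be stored. The alternatives of interest are
\[
\cA(\kappa,\delta,d)=\{P\in\cM(\kappa):\ \Delta(P)\ge\delta,\ d(P)\ge d\}.
\]

A sequence of tests $\phi_n$ is \emph{valid} if $\limsup_n\sup_P\E_P\phi_n\le\alpha$, where $P$ ranges over the members of $\cM(\kappa)$ that satisfy $H_0$. It is a \emph{polynomial time} test if, for some constant $C$, it is computed by a randomized Boolean circuit of size at most $n^C$. The circuit has access to the sign of each data entry and to $n^C$ binary digits on either side of the point. It may depend on the design and on $\kappa$, $\delta$ and $d$.

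\subsection{Assumptions}

We use the following conditions.
\begin{itemize}
\item[(B1)] $\min_l n_l\to\infty$, $p\to\infty$, $p\le n^{O(1)}$ and $p_*\log(ep/p_*)=o(n)$.
\item[(B2)] $\max_l n_l\le\exp(L^\beta)$ and $p_*\ge\exp(L^\gamma)$ for constants $\beta>0$ and $\gamma<1$ with $2\gamma-\beta>1$.
\item[(B3)] (Subexponential LWE.) For every $c<1$ there are a polynomially bounded modulus $q=q(m)\ge4$ and a law for an integer error $e$, with $\Pr(|e|\ge q/8)\le2^{-m}$, for which the following holds. Draw $\bm s$ uniformly from $\Z_q^m$. Consider pairs $(\bm a,\bm a\trans\bm s+e \bmod q)$, each with a fresh uniform $\bm a\in\Z_q^m$ and a fresh error. For any randomized circuits of size at most $2^{m^c}$, the acceptance probabilities on such pairs and on independent uniform elements of $\Z_q^{m+1}$ differ by $o(1)$ as $m\to\infty$.
\item[(B4)] $p_*=p$ and $\sum_l n_l^2=o(p^2)$.
\end{itemize}
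When $p_*=p$, the last part of (B1) says that $p=o(n)$. If $p_*$ is at least a positive power of $n$, then (B2) allows every $\beta<1$. The ratios between group sizes need not be bounded.

Condition (B3) is a circuit version of the assumption used by \citet{DKMR}. The usual choice is a prime $q$ of order $m^2$ and a discrete Gaussian error of width proportional to $\sqrt m$. For such parameters, \citet{Regev} gave a quantum reduction from worst-case lattice problems. Condition (B3) is unproved, and we use it only in Theorem~\ref{th2} and its corollaries.

\section{Main results}\label{sec3}

\subsection{The two test statistics}

The statistic of \citet{CPH} is
\[
T=\sum_{l=1}^k\frac{n-n_l}{n(n_l-1)}\sum_{i\ne i'}\bm X_{li}\trans\bm X_{li'}-\sum_{l\ne j}\frac{n_ln_j}{n}\overline{\bm X}_l\trans\overline{\bm X}_j .
\]
They estimate $\tr(\bm\Sigma_l\bm\Sigma_j)$ by $\tr(\bm S_l\bm S_j)$ for $l\ne j$. For $\tr(\bm\Sigma_l^2)$ they use either
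\begin{equation}\label{est}
\tr(\bm S_l'\bm S_l'')\qquad\mbox{or}\qquad\frac{(n_l-1)^2}{(n_l+1)(n_l-2)}\left\{\tr(\bm S_l^2)-\frac{\tr^2(\bm S_l)}{n_l-1}\right\},
\end{equation}
where $\bm S_l'$ and $\bm S_l''$ are the sample covariance matrices of the first $\lfloor n_l/2\rfloor+1$ observations and of the rest. Let $\widehat T$ be $T$ divided by either resulting estimate of $\sigma_T$. The following routine extension of their theorems puts no restriction on $k\ge2$.

\begin{lemma}\label{cph}
Under (B1), uniformly in $\kappa$ and in $P\in\cM(\kappa)$,
\[
P(\widehat T\ge\xi_\alpha)=\Phi\{-\xi_\alpha+d(P)\}+o(1).
\]
The same holds if the data are rounded to $n$ binary places, so $\widehat T$ gives a valid polynomial time test. Moreover, $d(P)\ge n\Delta(P)/(4\kappa\sqrt{kp})$ on $\cM(\kappa)$.
\end{lemma}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

The second statistic searches over directions. Let $\mathrm{sgn}(x)$ be $1$ for $x>0$ and $-1$ otherwise. With $\bm v$ as in \eqref{Delta}, put
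\[
U(\bm v,t)=\frac1n\sum_{l=1}^k\sum_{i=1}^{\lfloor n_l/2\rfloor}\mathrm{sgn}(\bm v\trans\bm X_{l,2i-1}-t)\,\mathrm{sgn}(\bm v\trans\bm X_{l,2i}-t),\qquad U=\max_{\bm v}\min_tU(\bm v,t).
\]
Thus $U$ is large if, along some direction, two observations from one group tend to fall on the same side of every threshold. Define
\[
\Pi_n=\binom{p}{p_*}\left(\frac{en}{p_*+1}\right)^{p_*+1},\qquad \pi_n=2\sqrt{\log(2\Pi_n)/n}.
\]

\begin{theorem}\label{th1}
If $n>p_*$ and every $n_l\ge2$, the test that rejects when $U>\pi_n/\alpha$ has size at most $\alpha$ for all covariance matrices. Under (B1), for each fixed $\delta>0$, its power tends to one uniformly over all $P$ with $\Delta(P)\ge\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

\subsection{The power of polynomial time tests}

Without a condition on $\Delta$, the worst-case bound $\Phi(-\xi_\alpha+d)$ follows from the classical argument with normal random means \citep[see][]{IS}. Theorem~\ref{th1} shows that any fixed positive value of $\Delta$ removes this bound. Our main theorem shows that the bound remains in force for polynomial time tests, even when $\Delta$ is arbitrarily close to one.

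\begin{theorem}\label{th2}
Assume (B1)--(B3). Fix $\epsilon>0$, $\delta\in(0,1)$ and $d\ge0$, and let $\kappa\ge n^{1/2+\epsilon}$. Then $\cA(\kappa,\delta,d)$ is nonempty for large $n$, and every valid polynomial time test satisfies
\[
\limsup_{n\to\infty}\ \inf_{P\in\cA(\kappa,\delta,d)}\E_P\phi_n\le\Phi(-\xi_\alpha+d).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

The construction can be described as an analysis of covariance. In group $l$, one variable is a response $\theta_l+\bm h_l\trans\bm g$, where $\theta_l$ is a small group effect and $\bm g$ is a vector of normal factors. Some other variables are covariates $\bm F_l\bm g$, and their loadings $\bm F_l$ are built from an encryption of $\bm h_l$. A single coefficient vector $\bm u$, determined by the secret key, satisfies $\bm u\trans\bm F_l\approx\bm h_l\trans$ in almost every group. Adjusting the response with these coefficients removes nearly all of its noise and exposes $\theta_l$. A polynomial time test, however, behaves as if $\bm F_l$ were independent of $\bm h_l$. In that case $\theta_l$ is lost in the uncertainty about $\bm h_l$.

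Combining Theorem~\ref{th2} with Lemma~\ref{cph} and Theorem~\ref{th1} gives two corollaries.

\begin{corollary}\label{cor1}
Under the conditions of Theorem~\ref{th2}, the largest limiting worst-case power on $\cA(\kappa,\delta,d)$ is $1$ among valid tests, and is $\Phi(-\xi_\alpha+d)$ among valid polynomial time tests. Both tests of \citet{CPH} attain the second value.
\end{corollary}

Corollary~\ref{cor1} measures the signal by $d(P)$, the quantity for which $T$ was designed. The next result puts no condition on $d(P)$.

\begin{corollary}\label{cor2}
Assume (B1)--(B3) and $p=n^{o(1)}$, and fix $\epsilon>0$ and $\delta\in(0,1)$. If $\kappa\le n^{1/2-\epsilon}$, the power of $\widehat T$ tends to one uniformly on $\cA(\kappa,\delta,0)$. If $\kappa\ge n^{1/2+\epsilon}$, every valid polynomial time test has worst-case power at most $\alpha+o(1)$ on $\cA(\kappa,\delta,0)$.
\end{corollary}

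The first statement holds because $d(P)\ge\delta\sqrt{n/p}/(4\kappa)\to\infty$. In this regime, therefore, $\widehat T$ tolerates as much ill-conditioning as any polynomial time test, up to an arbitrarily small power of $n$. The test of Theorem~\ref{th1} tolerates any amount.

\subsection{An unconditional bound for polynomial statistics}

The statistic $T/\sigma_T$ is a polynomial in the data with a normal null limit, as are many of its competitors. For this class we need no hardness assumption, and the groups may be much larger. For example, (B1) and (B4) allow $n_l\asymp pk^{-3/4}$ with $k\to\infty$ arbitrarily slowly.

Fix $d>0$. Independently draw a uniform unit vector $\bm v$, uniform signs $\varepsilon_l$, and means $\bm\mu_l$, and set
\begin{equation}\label{example}
\bm\Sigma_l=\bm I+\varepsilon_l(1-n^{-2})\bm v\bm v\trans,\qquad \bm\mu_l\sim N_p\Big(\bm 0,\frac{d}{n_l}\sqrt{\frac{2}{kp}}\,\bm I\Big).
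\end{equation}
Let $P$ be the resulting random law, and let $Q$ be the marginal law of the data.

\begin{theorem}\label{th3}
Assume (B1) and (B4). Under \eqref{example}, $P\in\cM(n^2)$ with probability tending to one, $d(P)=d+o_p(1)$ and $\Delta(P)\ge1/2-o_p(1)$. Hence, under $Q$, the test of Theorem~\ref{th1} has limiting power $1$ and $\widehat T$ has limiting power $\Phi(-\xi_\alpha+d)$.

Let $f_n$ be any polynomials of bounded degree in the data that converge in distribution to $N(0,1)$ when all observations are $N_p(\bm 0,\bm I)$. Then
\[
\limsup_{n\to\infty}Q(f_n\ge\xi_\alpha)\le\Phi(-\xi_\alpha+d).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

The covariance model in \eqref{example} is a grouped analogue of the planted vector model of \citet{MaW}, and the proof uses the low-degree method \citep[see][]{KWB}. Theorem~\ref{th3} restricts the form of the statistic and makes no claim about running time. Indeed, low-degree bounds can fail to predict running time in related problems \citep{JV}.

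\section{Theoretical comparisons}\label{sec4}

The barrier in Theorem~\ref{th2} comes from the combination of many groups and unequal covariances. In each of the two classical settings below, a familiar statistic detects the separation.

\begin{proposition}\label{easy}
Let $p_*=p=o(n)$ and every $n_l\ge2$, and fix $\delta>0$. In each of the following models, the stated test has size tending to zero and power tending to one uniformly over $\Delta(P)\ge\delta$.
\begin{enumerate}
\item[(i)] The number $k$ is fixed and each $\lambda_l$ has a positive limit. Reject when
\[
\max_{l\ne j}\,(\overline{\bm X}_l-\overline{\bm X}_j)\trans(\bm S_l+\bm S_j)^{-1}(\overline{\bm X}_l-\overline{\bm X}_j)>\delta/4 .
\]
\item[(ii)] The number $k$ is arbitrary and $\bm\Sigma_1=\cdots=\bm\Sigma_k$. Reject when the largest eigenvalue of $\bm S^{-1}\bm H$ exceeds $k+n\delta/2$, where $\bm S$ is the pooled sample covariance matrix and $\bm H=\sum_ln_l(\overline{\bm X}_l-\overline{\bm X})(\overline{\bm X}_l-\overline{\bm X})\trans$.
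\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{appE}.\end{proof}

Both tests need only matrix inversion and eigenvalue computation. Case (i) is the design assumed by \citet{CPH}, and case (ii) is MANOVA. \citet{CPH} observed that their test has the same asymptotic properties as the MANOVA test of \citet{Schott}, so that dropping homogeneity costs nothing for sums of squares. For the search over directions the cost can be total. Under the conditions of Theorem~\ref{th2} with $p_*=p$ and $d=0$, Roy's test is consistent in MANOVA, while no valid polynomial time BF test has limiting worst-case power above $\alpha$.

\citet{CPH} also singled out alternatives whose means lie on a line. For $d=0$, the alternatives in our proof of Theorem~\ref{th2} can be taken of this kind. Their means differ in one known coordinate only, and the whole difficulty lies in using the other coordinates to reduce the noise.

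\section{Concluding remarks}\label{sec5}

For many normal groups of slowly growing size with possibly ill-conditioned covariance matrices, the test of \citet{CPH} can be improved greatly by an exhaustive search. Under subexponential LWE and the conditions of Theorem~\ref{th2}, none of this gain in worst-case power is available in polynomial time. This does not exclude gains on particular alternatives.

Two questions remain open. First, when the group sizes are powers of $n$, we have a lower bound only for polynomial statistics. Second, when $p$ is a power of $n$, our results do not settle the range of $\kappa$ between about $\sqrt{n/p}$ and $\sqrt n$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{cph}}\label{appA}

List the observations as $\bm X_1,\ldots,\bm X_n$, and write $T=\sum_{a,b}A_{ab}\bm X_a\trans\bm X_b$. The symmetric matrix $\bm A$ has zero diagonal, entries $(1-\lambda_l)/(n_l-1)$ within group $l$, and entries $-1/n$ between groups. Its absolute row sums are at most $2$, so $\|\bm A\|\le2$. Also
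\begin{equation}\label{AF}
\|\bm A\|_F^2=k-1+\sum_l\frac{(1-\lambda_l)^2}{n_l-1}\le2k,\qquad
\sigma_T^2=2\sum_{a,b}A_{ab}^2\tr\{\Var(\bm X_a)\Var(\bm X_b)\}.
\end{equation}
On $\cM(\kappa)$ we therefore have
\[
p/2\le p\sum_l(1-\lambda_l)^2\le\sigma_T^2\le16kp .
\]
Taking $t=\bm v\trans\widetilde{\bm\mu}$ in \eqref{Delta} gives $\Delta(P)\le\kappa\sum_l\lambda_l\|\bm\mu_l-\widetilde{\bm\mu}\|^2$. This proves the last assertion of the lemma.

Expanding about the means gives $T=\sigma_Td(P)+T_1+T_2$, where
\[
T_1=2\sum_ln_l(\bm\mu_l-\widetilde{\bm\mu})\trans(\overline{\bm X}_l-\bm\mu_l)
\]
and $T_2$ is $T$ evaluated at the centered observations. Since $\Var(T_1)\le8\sigma_Td(P)$, we have $T_1/\sigma_T=o_p\{1+d(P)\}$. The variable $T_2$ is a weighted sum of independent centered $\chi_1^2$ variables. Its weights are at most $\|\bm A\|\max_l\|\bm\Sigma_l\|\le4$ in absolute value, and its variance is $\sigma_T^2\to\infty$. By Lyapunov's theorem, $T_2/\sigma_T$ converges in distribution to $N(0,1)$.

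Next let $\bm S$ be a normal sample covariance matrix with mean $\bm\Sigma$ and $\nu$ degrees of freedom. For fixed $\bm B\succeq\bm 0$,
\[
\E\,\tr^2(\bm S\bm B)=\tr^2(\bm\Sigma\bm B)+\frac2\nu\tr\{(\bm\Sigma\bm B)^2\}\le\Big(1+\frac2\nu\Big)\tr^2(\bm\Sigma\bm B).
\]
Applying this twice shows that the unbiased estimators $\tr(\bm S_l\bm S_j)$ and $\tr(\bm S_l'\bm S_l'')$ have relative variance $O(1/\min_ln_l)$. The second estimator in \eqref{est} is unbiased under normality \citep{BS} and is a function of the complete sufficient statistic. By the Lehmann-Scheff\'e theorem, its variance is no larger than that of the first.

Either estimate of $\sigma_T^2$, divided by $\sigma_T^2$, is thus a convex combination of variables with mean one and variance $O(1/\min_ln_l)$. It tends to one in probability, whatever the value of $k$. The power formula follows along any sequence of laws for which $d(P)$ converges in $[0,\infty]$, and hence uniformly.

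Finally, the data are polynomially bounded in $n$ with probability tending to one. Both $T$ and the variance estimates are polynomials of degree at most four with polynomially bounded coefficients. Rounding to $n$ places therefore changes $\widehat T$ by $o_p(1)$. \qed

\section{Proof of Theorem~\ref{th1}}\label{appB}

Let $W=\sup_{\bm v,t}|U(\bm v,t)-\E U(\bm v,t)|$. Halfspaces in $p_*$ given coordinates have VC dimension $p_*+1$. By Sauer's lemma, the pairs $(\bm v,t)$ produce at most $\Pi_n$ sign patterns on the data. The sum defining $nU(\bm v,t)$ has at most $n/2$ independent terms, each bounded by one. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E W\le\frac2n\sqrt{n\log(2\Pi_n)}=\pi_n .
\]
With $z_l=(\bm v\trans\bm\mu_l-t)/(\bm v\trans\bm\Sigma_l\bm v)^{1/2}$, we have
\[
\E U(\bm v,t)=\frac1n\sum_l\lfloor n_l/2\rfloor\{2\Phi(z_l)-1\}^2 .
\]
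Under $H_0$ this vanishes at $t=\bm v\trans\bm\mu_1$. Hence $U\le W$, and Markov's inequality bounds the size by $\alpha$.

In general $\lfloor n_l/2\rfloor\ge n_l/3$, and $|2\Phi(z)-1|\ge0.68\min(1,|z|)$ by concavity on $[0,\infty)$. So $U\ge\Delta(P)/7-W$. Under (B1), $\log\Pi_n=o(n)$ and $\pi_n\to0$. For large $n$, the probability of acceptance when $\Delta(P)\ge\delta$ is at most $\pi_n/(\delta/7-\pi_n/\alpha)$, which tends to zero. \qed

\section{Proof of Theorem~\ref{th2}}\label{appC}

We first give three lemmas. The first is the classical calculation for random means.

\begin{lemma}\label{means}
Assume (B1), $k\to\infty$ and $p_0/p\to1$. Fix $d\ge0$ and put $\tau=d\sqrt{2/(kp)}$. Let $\bm\nu_l\sim N_{p_0}(\bm 0,\tau\bm I/n_l)$ be independent, and put $\widetilde{\bm\nu}=\sum_l\lambda_l\bm\nu_l$. Let $\mathcal N_1$ be the marginal law of samples of sizes $n_l$ from $N_{p_0}(\bm\nu_l,\bm I)$, and let $\mathcal N_0$ be the corresponding law with zero means. Then:
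\begin{enumerate}
\item[(a)] $\sum_ln_l\|\bm\nu_l-\widetilde{\bm\nu}\|^2/(\sqrt{2p}\,\|\bm A\|_F)\to d$ in probability.
\item[(b)] If $\limsup\E_{\mathcal N_0}\phi_n\le\alpha$, then $\limsup\E_{\mathcal N_1}\phi_n\le\Phi(-\xi_\alpha+d)$.
\item[(c)] $\E_{\mathcal N_0}(\mathrm d\mathcal N_1/\mathrm d\mathcal N_0)^2\to e^{d^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in (a) is distributed as $\tau\chi^2_{(k-1)p_0}$, and $\|\bm A\|_F^2\sim k$ by \eqref{AF}. The likelihood ratio is a nondecreasing function of $\sum_ln_l\|\overline{\bm X}_l\|^2$, which is $\chi^2_{kp_0}$ under $\mathcal N_0$ and $(1+\tau)\chi^2_{kp_0}$ under $\mathcal N_1$. Since $\tau\sqrt{kp_0/2}\to d$, the Neyman-Pearson lemma gives (b). The second moment in (c) equals $(1-\tau^2)^{-kp_0/2}$.
\end{proof}

\begin{lemma}\label{spread}
Let $\theta_1,\ldots,\theta_k$ be independent normal variables with variances at least $\omega$. If $\sum_l\lambda_l^2\to0$ and $\sigma^2/\omega\to0$, then $\sup_t\sum_l\lambda_l1\{|\theta_l-t|\le\sigma\}\to0$ in probability.
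\end{lemma}
\begin{proof}
The square of the supremum is at most $\sum_{l,j}\lambda_l\lambda_j1\{|\theta_l-\theta_j|\le2\sigma\}$. The expectation of this sum is at most $\sum_l\lambda_l^2+2\sigma/\sqrt\omega$.
\end{proof}

The third lemma represents decryption exactly, on most inputs, by a real linear function. Let $J=\lceil\log_2q\rceil$, let $w\ge1$ be an integer, and suppose that $D=2wJ\le m$. For $(\bm a,b)\in\Z_q^m\times\Z_q$, let $\bm\psi(\bm a,b)$ be the vector of all indicators
\[
1\{b=b_0,\ \bm a_I=\bm x\},\qquad b_0\in\Z_q,\quad I\subseteq\{1,\ldots,m\},\quad |I|=D,\quad \bm x\in\Z_q^D .
\]
Its dimension is $r=q^{D+1}\binom mD$. The map $\bm\psi$ does not involve the secret $\bm s$.

\begin{lemma}\label{decrypt}
For every $\bm s\in\Z_q^m$ and $\varphi:\Z_q\to[-1,1]$ there is a vector $\bm u\in\R^r$, with entries at most $(2m)^D$ in absolute value, that has the following property. For uniform $\bm a$, with probability at least $1-2Je^{-2w^2/m}$,
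\[
\bm u\trans\bm\psi(\bm a,b)=\varphi(b-\bm a\trans\bm s)\quad\mbox{for all }b\in\Z_q .
\]
\end{lemma}
\begin{proof}
For $0\le t<J$, let $\beta_{it}\in\{0,1\}$ be the $t$th binary digit of $a_is_i\bmod q$, and put $V_t=\sum_{i=1}^m\beta_{it}$. Then $\bm a\trans\bm s\equiv\sum_t2^tV_t\pmod q$. Let $\mathcal W_t$ be the set of integers in $[0,m]$ within distance $w$ of $\E V_t$. Each $V_t$ is a sum of independent bits. By Hoeffding's inequality, $V_t\in\mathcal W_t$ for all $t$ with probability at least $1-2Je^{-2w^2/m}$. On this event, Lagrange interpolation gives
\[
\varphi(b-\bm a\trans\bm s)=\sum_{\bm z\in\prod_t\mathcal W_t}\varphi\Big(b-\sum_t2^tz_t\Big)\prod_t\ \prod_{y\in\mathcal W_t\setminus\{z_t\}}\frac{V_t-y}{z_t-y}.
\]
Each fraction equals $\sum_i(\beta_{it}-y/m)/(z_t-y)$. This is a sum of $m$ terms, each bounded by one and depending on one coordinate of $\bm a$. Each product has at most $D$ fractions, and there are at most $(2w+1)^J\le2^D$ points $\bm z$.

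For fixed $b$, the right side therefore expands into at most $(2m)^D$ terms, each bounded by one and depending on at most $D$ coordinates. Such a term is a combination of the indicators $1\{\bm a_I=\bm x\}$ for a single set $I$, with coefficients bounded by one. Collecting the coefficients for each $b$ gives $\bm u$.
\end{proof}

We now prove the theorem. We may assume that $\epsilon<1$. Fix $d'>d$.

\medskip\noindent\textbf{Step 1: parameters.}
Choose $\zeta$ with $1<\zeta<2\gamma-\beta$, choose $c\in(1/\zeta,1)$, and take $q$ and the error law from (B3). Put
\[
m=\lceil L^\zeta\rceil,\qquad w=\big\lceil\sqrt{mL^\beta}\,\big\rceil,\qquad K=\lceil\log_2n\rceil,\qquad R_l=n_l+4 .
\]
Then
\[
(D+1)\log(2mq)=O\{L^{(\zeta+\beta)/2}(\log L)^2\}=o(L^\gamma).
\]
Hence $D\le m$ for large $n$, and both $r$ and $(2m)^D$ are $\exp\{o(L^\gamma)\}=n^{o(1)}$. By (B2), $r+1=o(p_*)$, so $p_0=p-r-1$ satisfies $p_0/p\to1$. Also $\max_lR_l=n^{o(1)}$, so $\sum_l\lambda_l^2\to0$ and $k\to\infty$. Finally, put
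\[
\rho=n^{-\epsilon/3},\qquad\omega=n^{-1/2-\epsilon/3},\qquad\eta=n^{-1/2-2\epsilon/3},\qquad\tau=d'\sqrt{2/(kp)}.
\]

\medskip\noindent\textbf{Step 2: the populations.}
Draw $\bm s$ uniformly from $\Z_q^m$. To encrypt a sign $x\in\{-1,1\}$, take a fresh pair $(\bm a,\bm a\trans\bm s+e)$ and add $\lfloor q/2\rfloor$ to its last coordinate if $x=-1$. Let $\varphi(y)$ be $1$ if $y$ is within $q/4$ of a multiple of $q$, and $-1$ otherwise. If $|e|<q/8$, an encryption $(\bm a,b)$ of $x$ satisfies $\varphi(b-\bm a\trans\bm s)=x$. Let $\bm u$ be the vector given by Lemma~\ref{decrypt} for $\bm s$ and $\varphi$.

Independently for $l=1,\ldots,k$, draw independent variables
\[
\bm h_l\sim N_{R_l}(\bm 0,\bm I),\qquad\theta_l\sim N(0,\omega),\qquad\bm\nu_l\sim N_{p_0}(\bm 0,\tau\bm I/n_l).
\]
The event $\mathcal E=\{\max_{l,j}|h_{lj}|<L\}$ has probability tending to one. If $|h_{lj}|<L$, write
\[
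h_{lj}=L\sum_{t\ge1}2^{-t}x_{ljt},\qquad x_{ljt}\in\{-1,1\},
\]
and otherwise put every $x_{ljt}=1$. For $t\le K$, let $\bm c_{ljt}$ be an encryption of $x_{ljt}$. Define
\[
\bm f_{lj}=L\sum_{t=1}^K2^{-t}\bm\psi(\bm c_{ljt}),\qquad
\bm B_l=\begin{pmatrix}h_{l1}&\cdots&h_{lR_l}\\ \bm f_{l1}&\cdots&\bm f_{lR_l}\end{pmatrix}.
\]
Let $P$ be the random law with parameters
\begin{equation}\label{pop}
\bm\mu_l=\begin{pmatrix}\sqrt\rho\,\theta_l\\ \bm 0_r\\ \bm\nu_l\end{pmatrix},\qquad
\bm\Sigma_l=\begin{pmatrix}\rho(\bm B_l\bm B_l\trans+\eta\bm I_{r+1})&\bm 0\\ \bm 0&\bm I_{p_0}\end{pmatrix}.
\end{equation}

\medskip\noindent\textbf{Step 3: $P\in\cA(\kappa,\delta,d)$ with probability tending to one.}
On $\mathcal E$ we have $\|\bm B_l\|^2\le R_lL^2(r+1)=n^{o(1)}$, whatever the values of the $\bm c_{ljt}$. Since $\rho\eta=n^{-1/2-\epsilon}$, for large $n$ this gives
\begin{equation}\label{inM}
\kappa^{-1}\bm I\preceq\bm\Sigma_l\preceq\bm I,\qquad\tr(\bm\Sigma_l^2)\ge p_0\ge p/2 .
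\end{equation}
The bound on the means follows from Markov's inequality, because $\E\sum_l\|\bm\mu_l\|^2\le k+\tau kp=o(n^2p^2)$. By \eqref{AF} and \eqref{inM}, $\sigma_T^2\le2p\|\bm A\|_F^2$. Lemma~\ref{means}(a) then gives $d(P)\ge d'-o_p(1)$.

It remains to bound $\Delta(P)$. Call group $l$ good if $\bm u\trans\bm\psi(\bm c_{ljt})=x_{ljt}$ for all $j\le R_l$ and $t\le K$. By Lemma~\ref{decrypt} and (B2), a group fails to be good with probability at most
\[
\{\exp(L^\beta)+4\}\,K\,\{2J\exp(-2L^\beta)+2^{-m}\}=o(1).
\]
So the sum of $\lambda_l$ over the groups that are not good is $o_p(1)$.

Take $\bm v=(1,-\bm u\trans,\bm 0\trans)\trans$, which has at most $r+1\le p_*$ nonzero entries. Then $\bm v\trans\bm\mu_l=\sqrt\rho\,\theta_l$. On $\mathcal E$, a good group has $|h_{lj}-\bm u\trans\bm f_{lj}|\le L/n$ for every $j$, and hence
\[
\rho^{-1}\bm v\trans\bm\Sigma_l\bm v=\sum_j(h_{lj}-\bm u\trans\bm f_{lj})^2+\eta(1+\|\bm u\|^2)\le\sigma^2,
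\]
where
\[
\sigma^2=\max_lR_lL^2/n^2+\eta\{1+r(2m)^{2D}\}=\eta\,n^{o(1)}=o(\omega).
\]
A good group with $|\theta_l-t/\sqrt\rho|>\sigma$ therefore contributes its full weight $\lambda_l$ to \eqref{Delta}. By Lemma~\ref{spread}, $\Delta(P)\ge1-o_p(1)$.

This proves the claim of Step 3, and shows that $\cA(\kappa,\delta,d)$ is nonempty. If $Q_1$ denotes the marginal law of the data, it follows that
\begin{equation}\label{avg}
\inf_{P\in\cA(\kappa,\delta,d)}\E_P\phi_n\le\E_{Q_1}\phi_n+o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: replacing the encryptions.}
Let $Q_2$ be the marginal law of the data when the $\bm c_{ljt}$ are replaced by independent uniform elements of $\Z_q^{m+1}$. We claim that
\begin{equation}\label{Q12}
\E_{Q_1}\phi_n-\E_{Q_2}\phi_n\to0 .
\end{equation}
Consider the following procedure, whose input is a list of $K\sum_lR_l$ pairs $(\bm a,b)$. It draws the $\bm h_l$, $\theta_l$ and $\bm\nu_l$. It forms each $\bm c_{ljt}$ from a new input pair by adding $\lfloor q/2\rfloor$ to $b$ when $x_{ljt}=-1$. It then samples data from \eqref{pop} and applies $\phi_n$. The procedure uses neither $\bm s$ nor $\bm u$. If the input consists of LWE pairs, the data have law $Q_1$. If the input is uniform, the shifted pairs are uniform and independent of the $\bm h_l$, so the data have law $Q_2$.

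The procedure can be carried out in finite precision. Each $h_{lj}$ has a bounded density. Given the parameters, each data entry is normal with variance at least $\rho\eta$, so its density is at most $n$. Generate all normal variables and constants to $n^{C'}$ binary places, with $C'$ sufficiently large. Except on an event of probability $o(1)$, this reproduces the signs $x_{ljt}$ for $t\le K$ and every digit read by $\phi_n$.

The resulting circuit has size $n^{O(1)}=e^{O(L)}$, which is at most $2^{m^c}$ for large $n$ because $\zeta c>1$. If \eqref{Q12} failed along a subsequence, we could retain one $n$ for each value of $m$ that occurs and contradict (B3).

\medskip\noindent\textbf{Step 5: removing the group effects $\theta_l$.}
Let $Q_3$ be defined as $Q_2$, but with every $\theta_l=0$. The first $r+1$ coordinates of the data in group $l$ form the matrix
\[
\sqrt\rho\,(\theta_l\bm e_1\bm 1\trans+\bm B_l\bm G_l+\sqrt\eta\,\bm Z_l).
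\]
Here $\bm e_1$ is the first coordinate vector, and $\bm G_l$ and $\bm Z_l$ are independent standard normal matrices of sizes $R_l\times n_l$ and $(r+1)\times n_l$.

Condition on all the $\bm c_{ljt}$, $\bm G_l$ and $\bm Z_l$, and on the last $p_0$ coordinates of the data. These have the same law under $Q_2$ and $Q_3$, and are independent of the $\bm h_l$ and $\theta_l$. The data are then a function of the independent vectors $\theta_l\bm 1+\bm G_l\trans\bm h_l$. With $\bm W_l=\bm G_l\trans\bm G_l$, these vectors are $N(\bm 0,\bm W_l+\omega\bm 1\bm 1\trans)$ under $Q_2$ and $N(\bm 0,\bm W_l)$ under $Q_3$. The Kullback-Leibler divergence of the first law from the second is
\[
\tfrac12\{y_l-\log(1+y_l)\}\le y_l^2/4,\qquad y_l=\omega\,\bm 1\trans\bm W_l^{-1}\bm 1 .
\]
The matrix $\bm W_l$ is Wishart of dimension $n_l$ with $n_l+4$ degrees of freedom. So $n_l/(\bm 1\trans\bm W_l^{-1}\bm 1)\sim\chi^2_5$, and $\E(\chi_5^2)^{-2}=1/3$. The chain rule and the data processing inequality give
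\[
\mathrm{KL}(Q_2\,\|\,Q_3)\le\frac{\omega^2}{12}\sum_ln_l^2\le\frac{\omega^2n\max_ln_l}{12}=n^{-2\epsilon/3+o(1)}.
\]
By Pinsker's inequality,
\begin{equation}\label{Q23}
\E_{Q_2}\phi_n-\E_{Q_3}\phi_n\to0 .
\end{equation}

\medskip\noindent\textbf{Step 6: conclusion.}
Let $Q_4$ be defined as $Q_3$, but with every $\bm\nu_l=\bm 0$. By \eqref{inM}, apart from weight $o(1)$, $Q_4$ is a mixture of members of $\cM(\kappa)$ that satisfy $H_0$. Validity gives $\limsup\E_{Q_4}\phi_n\le\alpha$.

The first $r+1$ coordinates of the data have the same law under $Q_3$ and $Q_4$, and are independent of the others. The others have laws $\mathcal N_1$ and $\mathcal N_0$, respectively, with $d'$ in place of $d$. Integrating out the first $r+1$ coordinates and applying Lemma~\ref{means}(b), we obtain
\[
\limsup\E_{Q_3}\phi_n\le\Phi(-\xi_\alpha+d').
\]
Combine this with \eqref{avg}, \eqref{Q12} and \eqref{Q23}, and let $d'$ decrease to $d$. When $d=0$, one may instead take $d'=0$ throughout, in which case the means differ in their first coordinate only. \qed

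\section{Proof of Theorem~\ref{th3}}\label{appD}

By (B1) and (B4), $p=o(n)$ and $\sum_l\lambda_l^2\to0$, so $k\to\infty$. We use the notation of Lemma~\ref{means} with $p_0=p$. We have $n^{-2}\bm I\preceq\bm\Sigma_l\preceq2\bm I$ and $\tr(\bm\Sigma_l\bm\Sigma_j)=p+O(1)$. Markov's inequality for the means gives $P\in\cM(n^2)$ with probability tending to one, and Lemma~\ref{means}(a) gives $d(P)=d+o_p(1)$.

The groups with $\varepsilon_l=-1$ have total weight $1/2+o_p(1)$ and satisfy $\bm v\trans\bm\Sigma_l\bm v=n^{-2}$. Given $\bm v$, the variables $\bm v\trans\bm\mu_l$ are independent and normal with variances at least $\tau/n$. Since $kp=o(n^2)$, we have $n^{-2}=o(\tau/n)$. Lemma~\ref{spread} gives $\Delta(P)\ge1/2-o_p(1)$. The powers of $U$ and $\widehat T$ now follow from Theorem~\ref{th1} and Lemma~\ref{cph}.

For the rest of the proof, $\|\cdot\|_2$ is the norm of $L^2(\mathcal N_0)$, and $g$ is a polynomial of degree at most a fixed integer $\ell$.

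\medskip\noindent\textbf{Step 1: the covariances.}
Let $Q_0$ be defined as $Q$, but with zero means, and put $\vartheta=1-n^{-2}$. Given $\bm v$ and the signs, an observation from group $l$ has likelihood ratio
\[
\sum_{j\ge0}\frac{(\varepsilon_l\vartheta)^j}{2^jj!}\mathrm{He}_{2j}(\bm v\trans\bm X)
\]
with respect to $N_p(\bm 0,\bm I)$, where $\mathrm{He}_j$ is the $j$th Hermite polynomial. Take an independent copy $(\bm v',\varepsilon')$ of $(\bm v,\varepsilon)$, and put $z=\bm v\trans\bm v'$. Under $N_p(\bm 0,\bm I)$,
\[
\E\{\mathrm{He}_{2j}(\bm v\trans\bm X)\mathrm{He}_{2j}({\bm v'}\trans\bm X)\}=(2j)!\,z^{2j}.
\]
So the inner product of the degree $2j$ components of the two likelihood ratios is the coefficient of $x^j$ in $(1-\varepsilon_l\varepsilon_l'\vartheta^2z^2x)^{-1/2}$. Now multiply over the observations and average over the parameters. The degree $2j$ component of $\mathrm dQ_0/\mathrm d\mathcal N_0$ has squared norm equal to $\E z^{2j}$ times the coefficient of $x^j$ in
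\[
\prod_l\tfrac12\big\{(1-\vartheta^2x)^{-n_l/2}+(1+\vartheta^2x)^{-n_l/2}\big\},
\]
and the components of odd degree vanish.

Only even powers $j=2i$ occur in this product. Since $n_l\ge2$, the coefficient of $x^{2i}$ in its $l$th factor is at most $(n_l/2)^{2i}$. The coefficient in the product is therefore at most $(\sum_ln_l^2/4)^i$. Also $\E z^{4i}\le(4i-1)!!/p^{2i}$. By (B4), the norm of each component of fixed positive degree tends to zero. The Cauchy-Schwarz inequality gives, uniformly in $g$,
\begin{equation}\label{low}
|\E_{Q_0}g-\E_{\mathcal N_0}g|\le o(1)\|g\|_2 .
\end{equation}

\medskip\noindent\textbf{Step 2: the means.}
Adding the random means amounts to adding independent $N(0,\tau)$ variables along $kp$ orthonormal directions of $\R^{np}$. Let $\mathcal L=\sum_{i\le kp}\partial_i^2$ be the Laplacian in these directions, and put $\mathcal H=\exp(\tau\mathcal L/2)$. Then $\E_Qg=\E_{Q_0}\mathcal Hg$ and $\E_{\mathcal N_1}g=\E_{\mathcal N_0}\mathcal Hg$. The Hermite expansion of $g$ gives
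\[
\|\mathcal Lg\|_2^2\le kp\sum_i\|\partial_i^2g\|_2^2\le kp\,\ell^2\|g\|_2^2 .
\]
Thus $\mathcal Hg$ has degree at most $\ell$ and norm at most $e^{d\ell/\sqrt2}\|g\|_2$. By \eqref{low},
\begin{equation}\label{low2}
|\E_Qg-\E_{\mathcal N_1}g|\le o(1)\|g\|_2 .
\end{equation}

\medskip\noindent\textbf{Step 3: from moments to power.}
By hypercontractivity and the Paley-Zygmund inequality, a tight sequence of polynomials of bounded degree in normal variables has bounded moments of every order. Hence $\E_{\mathcal N_0}f_n^{2j}\to(2j-1)!!$. By \eqref{low2}, $\E_Qf_n^j-\E_{\mathcal N_1}f_n^j\to0$ for each $j$. By Lemma~\ref{means}(c),
\[
\limsup\E_{\mathcal N_1}|f_n|^j\le e^{d^2/2}\sqrt{(2j-1)!!}\,.
\]
Every subsequence therefore has a further subsequence along which the law of $f_n$ under $\mathcal N_1$ converges, with all its moments, to a law $G$ with a finite moment generating function. By the method of moments, $f_n$ has the same limit under $Q$. The law $G$ has no atoms, since $\mathcal N_1(E)\le O(1)\,\mathcal N_0(E)^{1/2}$ for every event $E$. It follows that $Q(f_n\ge\xi_\alpha)-\mathcal N_1(f_n\ge\xi_\alpha)\to0$, and Lemma~\ref{means}(b) completes the proof. \qed

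\section{Proof of Proposition~\ref{easy}}\label{appE}

We use the standard fact that the singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+O_p(1)$ of $\sqrt a$. Under an alternative, fix a unit vector $\bm v$ for which the infimum in \eqref{Delta} is at least $3\delta/4$.

(i) Since $p=o(n_l)$, the matrix $\bm S_l+\bm S_j$ lies between $\{1\pm o_p(1)\}(\bm\Sigma_l+\bm\Sigma_j)$. In the metric given by $(\bm\Sigma_l+\bm\Sigma_j)^{-1}$, the squared error of $\overline{\bm X}_l-\overline{\bm X}_j$ is $O_p(p/n)$. The statistic is therefore $o_p(1)$ under $H_0$.

Under the alternative, let $j$ minimize $\bm v\trans\bm\Sigma_j\bm v$, and take $t=\bm v\trans\bm\mu_j$. Some group $l$ satisfies
\[
\{\bm v\trans(\bm\mu_l-\bm\mu_j)\}^2\ge\tfrac34\delta\,\bm v\trans\bm\Sigma_l\bm v\ge\tfrac38\delta\,\bm v\trans(\bm\Sigma_l+\bm\Sigma_j)\bm v .
\]
So the statistic is at least $3\delta/8-o_p(1)$.

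(ii) By affine invariance, take the common covariance matrix to be $\bm I$. Since $n-k\ge n/2$, we have $\|\bm S-\bm I\|=o_p(1)$. Under $H_0$, the matrix $\bm H$ is Wishart with $k-1$ degrees of freedom, so
\[
\|\bm H\|\le\{\sqrt k+\sqrt p+O_p(1)\}^2=k+o_p(n).
\]
Under the alternative, $\bm v\trans\bm H\bm v$ is noncentral $\chi^2_{k-1}$ with noncentrality at least $3n\delta/4$. So $\|\bm H\|\ge k+3n\delta/4-o_p(n)$. Since $k\le n$, both conclusions follow. \qed

\end{document}
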